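\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\ep}{\epsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{On the Langevin Dynamics of a Small System with Strong Random Matrix Coupling to Its Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive the Langevin equation from the Schr\"odinger equation for a system with $d$ heavy coordinates and $n$ internal levels, coupled to a finite heat reservoir by banded Gaussian random matrices. The interaction is nonlinear in the coordinates, satisfies an irreducibility condition on the internal levels, and has an arbitrary fixed strength. We let the mass tend to infinity, with a slowly varying potential and a reservoir large enough to keep its temperature, and consider times proportional to the mass. For nonrandom initial states with a limiting phase space distribution, the time-ordered correlation functions of position and velocity are selfaveraging and converge to those of a classical Langevin process. Its friction and noise obey Einstein's relation. They, and the potential of mean force, are determined nonperturbatively by an $n\times n$ matrix equation. For a system without internal structure, the mean force vanishes if and only if the variance of the interaction does not depend on the position.
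\end{abstract}

\section{Introduction}

A small system $S$ in a solvent $R$, such as a colloidal particle or a biopolymer, is commonly described by the Langevin equation
\begin{equation}
dx=v\,d\tau ,\qquad dv=-\nabla (U+F)\,d\tau -\beta Dv\,d\tau +\sqrt{2D}\,dB
\label{Lan}
\end{equation}
for a few slow coordinates $x$. Here $U$ is the potential of the isolated system, $B$ is a Brownian motion, $\beta D$ is the friction matrix, and $F$ is the free energy of all other degrees of freedom at fixed $x$, the potential of mean force. Much of stochastic thermodynamics starts from this equation or from its overdamped form, often with $F$ omitted \cite{Se}. The underlying dynamics, however, is generated by
\begin{equation}
H=H_{S}\otimes \mathbf{1}+\mathbf{1}\otimes H_{R}+V_{SR},
\label{H}
\end{equation}
and for a small system $V_{SR}$ can be as large as $H_S$ \cite{Ja04}. One would like to know whether (\ref{Lan}) follows from (\ref{H}) without a weak coupling assumption, and when $F$ may be omitted.

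Lebowitz and Pastur \cite{LP15} proposed to approach these questions by making $V_{SR}$ random. In their picture the reservoir and the internal variables of $S$ are fast, and the details of a rapidly fluctuating interaction disappear from both the equilibrium and the evolution of the slow variables. They treated the equilibrium of an $n$-level system with $V_{SR}=\Sigma _{S}\otimes W$, obtained the Gibbs state of $H_S$ for every $\Sigma _{S}$, and left the dynamics open. Their model contains no slow coordinates. Moreover, their $W$ couples all pairs of reservoir levels equally, while a thermal energy shell contains an exponentially small fraction of the levels. The golden rule rates are therefore exponentially small in the size of the reservoir, whatever $\Sigma_S$ is.

In this paper we prove the dynamical picture in a model where the rates stay of order one. We add heavy coordinates to the $n$ levels, and we give the random matrices the banded variance profile familiar from the eigenstate thermalization ansatz \cite{Sr}. The small parameter is the inverse mass. We obtain (\ref{Lan}) for a typical realization of the matrices, including the joint statistics of successive measurements. The reservoir is finite and may start in a single eigenstate. Randomness alone does not remove $F$, but statistical homogeneity of the interaction does, at every strength.

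The heavy mass limit is a classical route to (\ref{Lan}). It was studied formally in \cite{LR} and rigorously, for a classical ideal gas, in \cite{DGL}. The rigorous quantum results that we know use either a harmonic reservoir with linear coupling \cite{FKM,CEFM} or a small coupling constant \cite{Da,Er,DF}. The kinetic equations and relaxation laws proved for random matrix models in \cite{LP04,LLP,CB,EHRR} also require weak coupling.

The work closest to ours is that of Bulgac, Do Dang and Kusnezov \cite{BDK}. For $n=1$ and a homogeneous interaction our model is essentially theirs, and they obtained transport equations for it by formal resummation and expansion; see also \cite{Wi,LW}. Other approaches to classical stochastic behavior in closed quantum systems can be found in \cite{NP,SWGW,PCRR}. To our knowledge, (\ref{Lan}) has not been proved before for a random matrix reservoir at a fixed, arbitrary coupling.

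Section 2 describes the model and Section 3 states the results. In Section 4 we replace the finite reservoir by a limiting one. Section 5 treats the fast variables at fixed $x$, and Section 6 derives the Langevin equation. The semiclassical estimates are collected in the Appendix.

\section{Model}

The Hilbert space of $S$ is $\mathcal{H}_{S}=L^{2}(\mathbb{R}^{d})\otimes \mathbb{C}^{n}$. The coordinates $X\in\mathbb{R}^d$ have mass $\ep ^{-2}$, and
\begin{equation}
H_{S}(t)=-\tfrac{1}{2}\ep ^{2}\nabla _{X}^2+U(\ep X,\ep ^{2}t)+K(\ep X).
\end{equation}
The real function $U$ is the external potential, and the hermitian $n\times n$ matrix $K$ is the Hamiltonian of the internal levels. The macroscopic position, velocity and time are
\begin{equation}
x=\ep X,\qquad v=-i\ep \nabla _{X},\qquad \tau =\ep ^{2}t ,
\end{equation}
so that $\ep^2$ plays the role of Planck's constant. The letters $t$ and $\tau$ are always related in this way. We write $z=(x,v)$ and $h(z,\tau)=v^{2}/2+U(x,\tau )$.

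The reservoir has $N$ levels, $H_{R}=\mathrm{diag}(E_{1},\dots ,E_{N})$. Given vectors $\xi _{1},\dots ,\xi _{m}\in \mathbb{R}^{d}$ and hermitian $n\times n$ matrices $\sigma _{1}(x),\dots ,\sigma _{m}(x)$, we set
\begin{equation}
V_{SR}=\sum_{\alpha =1}^{2m}\Sigma _{\alpha }\otimes W_{\alpha },\quad
\Sigma _{2l-1}=\sigma _{l}(x)\cos (\xi _{l}\cdot X),\quad
\Sigma _{2l}=\sigma _{l}(x)\sin (\xi _{l}\cdot X).
\label{V}
\end{equation}
Thus the interaction varies on the microscopic scale, and its variance on the macroscopic scale. The $W_{\alpha }$ are independent, centered, hermitian Gaussian matrices with
\begin{equation}
\mathbf{E}\{W_{jk}W_{k'j'}\}=S_{jk}\delta _{jj'}\delta _{kk'},\qquad
S_{jk}=\frac{w(E_{j}-E_{k})}{\sqrt{\cN(E_{j})\cN(E_{k})}} .
\end{equation}
Here $\cN>0$ is the smoothed level density. The profile $w\geq 0$ is even, smooth and supported in $[-\omega _{0},\omega _{0}]$, and $w(0)>0$.

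The data $U,K,\sigma _{l},\xi _{l},w$ and $\beta >0$ are fixed. The reservoir and the initial state depend on $\ep$. We assume the following throughout.

\medskip
(A) The functions $U,K,\sigma _{l}$ are smooth. The $x$-derivatives of $U$ of order at least two are bounded, and $K,\sigma _{l}$ are bounded with all their derivatives.

\smallskip
(B) For every $x$, the matrix $\sum_{l}\sigma _{l}(x)^{2}$ is invertible, and the only subspaces invariant under $K(x)$ and all $\sigma _{l}(x)$ are $\{0\}$ and $\mathbb{C}^n$.

\smallskip
(C) There are $E$ and $\Delta $, with $\ep ^{2}\Delta \rightarrow \infty $, such that for $\delta =\ep ^{5}$ and uniformly in $|y-E|\leq \Delta $, $|\omega |\leq 2\omega _{0}$,
\begin{equation}
\begin{gathered}
\#\{j:y\leq E_{j}<y+\delta \}=\delta\, \cN(y)(1+o(\ep ^{2})),\\
\cN(y+\omega )=e^{\beta \omega }\cN(y)(1+o(\ep ^{2})),\qquad \cN(y)\geq \ep ^{-14}.
\end{gathered}
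\label{res}
\end{equation}

Condition (C) says that the reservoir is large and has inverse temperature $\beta$. The exponents are not optimal. For an example, take the reservoir of \cite{LP15}, made of $J$ parts, with $\cN=N\nu _{J}$ and $\nu _{J}=q^{\ast J}$. Let $q$ be a centered Gaussian of variance $a^2$, let $E=-J\beta a^{2}$, and put the levels at the quantiles of $\nu _{J}$. Then (C) holds with $\Delta =\sqrt{J}$ provided that
\[
J\ep ^{4}\rightarrow \infty ,\qquad N\geq e^{cJ}\ \text{ for some }c>\beta ^{2}a^{2}/2 .
\]
More generally, suppose that the probability density proportional to $e^{-\beta y}q(y)$ is bounded and has finite variance and mean $E/J$. By the local limit theorem, (C) then holds if $N\to\infty$ and $J\to\infty$ are taken as in \cite{LP15}, before $\ep\to0$.

To describe observables, let $|z\ra$ be the standard Gaussian coherent states for Planck's constant $\ep^2$, and put
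\begin{equation}
\Op(a)=(2\pi \ep ^{2})^{-d}\int |z\ra\la z|\otimes a(z)\,dz
\end{equation}
for a bounded scalar or matrix function $a$. The Husimi measure $Q_\Psi$ of a vector $\Psi$ is defined by $\int a\,dQ_{\Psi }=\la\Psi ,\Op(a)\Psi \ra$ for scalar $a$. Our last assumption concerns the initial state.

\medskip
(D) The unit vector $\Psi _{0}\in \mathcal{H}_{S}\otimes \mathbb{C}^{N}$ is nonrandom and involves only levels with $|E_{j}-E|\leq \Delta /2$. The measures $Q_{\Psi _{0}}$ converge weakly to a probability measure $P_{0}$ as $\ep\to0$.

\medskip\noindent
The vector $\Psi_0$ may be entangled. We denote the propagator of (\ref{H}) by $\cU(t,t')$.

\section{Results}

We first define the coefficients of (\ref{Lan}). Let
\begin{equation}
s(\omega )=e^{\beta \omega /2}w(\omega ),\qquad C(r)=\int e^{-i\omega r}s(\omega )d\omega ,\qquad
\Phi _{x}(y)=\sum_{l}\sigma _{l}(x)\,y\,\sigma _{l}(x).
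\end{equation}
Let $g_x$ be the $n\times n$ matrix solution of
\begin{equation}
g_{x}'(r)=-iK(x)g_{x}(r)-\int_{0}^{r}C(\theta )\Phi _{x}(g_{x}(\theta ))\,g_{x}(r-\theta )d\theta ,\qquad g_{x}(0)=\mathbf 1.
\label{Dy}
\end{equation}
This is the counterpart, in the time domain, of the matrix equation of \cite{LP15}. We show in Section 5 that $g_x$ is entire and that $g_{x}(-i\beta )$ is positive definite. Define
\begin{equation}
e^{-\beta \widetilde{K}(x)}=g_{x}(-i\beta ),\qquad Z(x)=\Tr g_{x}(-i\beta ),\qquad F(x)=-\beta ^{-1}\log Z(x),
\label{F}
\end{equation}
and
\begin{equation}
D(x)=\sum_{l}D_{l}(x)\,\xi _{l}\xi _{l}^{T},\qquad
D_{l}=\frac{1}{2Z}\int C(r)\,\Tr\big(\sigma _{l}\,g_{x}(r)\,\sigma _{l}\,g_{x}(-r-i\beta )\big)dr .
\label{D}
\end{equation}
The functions $F$ and $D_l$ are bounded with all their derivatives, and $D_{l}(x)>0$ unless $\sigma _{l}(x)=0$. In particular $\sqrt D$ is Lipschitz. Hence (\ref{Lan}) has a unique solution $z_{\tau }=(x_\tau,v_\tau)$ with initial law $P_0$. We write $\mathsf{M}$ for its expectation and keep $\mathbf E$ for the random matrices.

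Fix $0\leq \tau _{1}<\dots <\tau _{q}$. For a sequence $b=(b_{1},\dots ,b_{q})$ of functions on phase space, let
\begin{equation}
\Psi ^{b}=\Op(b_{q})\,\cU(t_{q},t_{q-1})\cdots \Op(b_{1})\,\cU(t_{1},0)\Psi _{0}.
\label{hist}
\end{equation}
Our main result is the following.

\medskip
\textit{\textbf{I.} Assume (A)--(D). For all bounded continuous scalar functions $a_{i},b_{i}$,}
\begin{equation}
\lim_{\ep \rightarrow 0}\mathbf{E}\Big|\la\Psi ^{a},\Psi ^{b}\ra-\mathsf{M}\prod_{i=1}^{q}\overline{a_{i}(z_{\tau _{i}})}\,b_{i}(z_{\tau _{i}})\Big|^{2}=0 .
\end{equation}
\textit{For functions of $x$ alone, $\Op$ may be replaced by the multiplication operator.}

\medskip
\textbf{Remark.} For $a=b$ this gives the joint statistics of successive unsharp measurements of position and velocity. If $a_ib_i=0$ for some $i$, it says that the two histories do not interfere. Nothing is claimed about products with other orderings of the times. No smallness of the $\sigma_l$ is assumed. For $n=1$, the golden rule value $D_{l}\simeq \pi w(0)\sigma _{l}^{2}$ is the leading term of (\ref{D}) at weak coupling.

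\medskip
The next result describes the internal levels and the equilibrium state.

\medskip
\textit{\textbf{II.} Assume (A)--(D). Let $\Psi _{t}=\cU(t,0)\Psi _{0}$, and let $a$ be a continuous matrix function of compact support.}

(i) \textit{For every $T>0$ we have, in mean square,}
\begin{equation}
\lim_{\ep \rightarrow 0}\frac1T\int_{0}^{T}\la\Psi _{t},\Op(a)\Psi _{t}\ra d\tau
=\frac1T\int_{0}^{T}\mathsf{M}\,\frac{\Tr\big(a(z_{\tau })e^{-\beta \widetilde{K}(x_{\tau })}\big)}{Z(x_{\tau })}\,d\tau .
\label{int}
\end{equation}

(ii) \textit{Suppose that $U$ does not depend on time, that $e^{-\beta U}$ is integrable, and that for every $x$ the $\xi_l$ with $\sigma_l(x)\ne0$ span $\mathbb R^d$. Then, as $T\rightarrow \infty $, the right side of (\ref{int}) tends to}
\begin{equation}
\int \Tr\big(a\,e^{-\beta \widetilde{H}_{S}}\big)dz\Big/\int \Tr e^{-\beta \widetilde{H}_{S}}dz,\qquad
\widetilde{H}_{S}=v^{2}/2+U(x)+\widetilde{K}(x).
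\end{equation}

(iii) \textit{If $K$ and the $\sigma _{l}$ are constant, then $\nabla F=0$. If $n=1$ and $K=0$, then $F$ is a strictly decreasing function of $\sum_{l}\sigma _{l}^{2}$. In that case $\nabla F\equiv0$ if and only if $\sum_{l}\sigma _{l}(x)^{2}$ is constant.}

\medskip
\textbf{Remark.} With constant $\sigma_l$, the interaction still changes by its full size over a microscopic distance, and it still produces friction. It nevertheless leaves no trace in the equilibrium distribution of $(x,v)$. This is the situation envisaged in \cite{LP15}. If its variance depends on $x$, then in general the equilibrium depends on the solvent and not only on $\beta$.

\medskip
Finally, we consider the work done by changing $U$.

\medskip
\textit{\textbf{III.} Assume (A)--(D). Suppose that $\partial _{\tau }U$ and $\partial _{\tau }^{2}U$ are bounded and vanish for $\tau$ outside a compact subset of $(0,T)$. Let $t=T\ep^{-2}$ and $\cU=\cU(t,0)$. Then for every real $\theta$ we have, in mean square,}
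\begin{equation}
\lim_{\ep \rightarrow 0}\la\Psi _{0},\cU^{\ast }e^{i\theta H(t)}\cU e^{-i\theta H(0)}\Psi _{0}\ra
=\mathsf{M}\exp \Big\{i\theta \int_{0}^{T}\partial _{\tau }U(x_{\tau },\tau )d\tau \Big\}.
\label{work}
\end{equation}

\textbf{Remark.} The left side is the quantum characteristic function of work \cite{TLH}, taken without an initial dephasing in energy. The right side is that of the work in stochastic thermodynamics. If $P_0$ is the equilibrium law, the latter satisfies Jarzynski's equality \cite{Ja97} with the free energy of $h+F$, in agreement with \cite{Ja04}.

All these limits are taken at fixed macroscopic times. We obtain neither a rate of convergence nor uniformity in $\tau$.

\section{Selfaveraging Property and Limiting Reservoir}

We use the interaction picture with respect to $H_R$, which does not change the scalar products in Results I and II. The entries of $W_\alpha$ become
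\[
W_{\alpha }(t)_{kj}=\sqrt{S_{jk}}\,e^{i(E_{k}-E_{j})t}\eta _{kj}^{\alpha },
\]
where $\eta_{kj}^\alpha=\overline{\eta_{jk}^\alpha}$ are standard Gaussian variables.

Let $\mathcal{F}=\mathbb{C}\Omega \oplus \bigoplus_{k\geq 1}(L^{2}(\mathbb{R})\otimes \mathbb{C}^{2m})^{\otimes k}$ be the full Fock space. Let $\ell _{\alpha }(t)$ be tensor multiplication on the left by $\phi _{t}\otimes e_{\alpha }$, where $\phi _{t}(\omega )=\sqrt{s(\omega )}e^{i\omega t}$. Then
\begin{equation}
\ell _{\alpha }(t)^{\ast }\ell _{\alpha '}(t')=\delta _{\alpha \alpha '}C(t-t'),\qquad \ell _{\alpha }(t)^{\ast }\Omega =0 .
\label{ll}
\end{equation}
The \textit{limiting model} has the initial vector $\Psi _{0}\otimes \Omega $ and the Hamiltonian
\begin{equation}
H_{S}(t)+V(t),\qquad V(t)=\sum_{\alpha }\Sigma _{\alpha }\otimes (\ell _{\alpha }(t)+\ell _{\alpha }(t)^{\ast }),
\label{Hlim}
\end{equation}
which acts trivially on the factor $\mathbb C^N$. The norm of $V(t)$ is bounded uniformly in $t$ and $\ep$.

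The relation between band matrices and such operators at fixed times goes back to Shlyakhtenko \cite{Sh}. We need it for times of order $\ep^{-2}$. Our proof lets the random variables record the path of the reservoir, an idea used for Haar unitaries by Ma and Huang \cite{MH}.

\begin{lemma}\label{L:comp}
In (\ref{hist}), replace $\Op(a_i)$ and $\Op(b_i)$ by arbitrary nonrandom contractions on $\mathcal H_S$. Then $\la\Psi ^{a},\Psi ^{b}\ra$ differs from its value in the limiting model by $o(1)$ in mean square, uniformly in the contractions and in $\tau _{q}\leq T$.
\end{lemma}

\begin{proof}
\textit{Discretization.} Replace $\phi _{t}$ by the step function equal to $\phi _{t}(p\delta )$ on $I_{p}=[p\delta ,(p+1)\delta )$. This changes $V(t)$ by $O(\delta ^{1/2}+\delta t)=o(\ep ^{2})$, and hence changes the solution by $o(1)$. Next, keep only the terms of order at most $L=\lceil c\ep ^{-2}\rceil $ in the Dyson series in $V$. If $c$ is large, the resulting vector $\Xi _{t}$ solves the discretized equation, with the contractions inserted, up to a source of norm $O(2^{-L})$. It is a combination of orthonormal words of at most $L$ letters $(\alpha ,p)$, where a letter stands for $\delta ^{-1/2}\mathbf 1_{I_{p}}\otimes e_{\alpha }$ and $|p\delta |\leq \omega _{0}+\delta $.

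\textit{From words to paths.} Consider paths $\mathfrak p=(j_{0},\alpha _{1},j_{1},\dots ,\alpha _{r},j_{r})$ with $r\le L+1$, $|E_{j_0}-E|\le\Delta/2$ and energy steps of at most $2\omega_0$. For small $\ep$ they stay within $3\Delta/4$ of $E$. We regard them as an orthonormal basis of a Hilbert space.

Let $N_{jp}$ be the number of levels in $E_{j}+I_{p}$. By (\ref{res}), $N_{jp}\geq \ep ^{-9}/2$. A level $j_0$ and a word, read from right to left, define a random path: at the letter $(\alpha,p)$, move from the current level $j$ to a uniformly chosen level in $E_j+I_p$. Let $\mathcal{I}$ send the pair consisting of $j_0$ and the word to the vector of square roots of the path probabilities. Different pairs give unit vectors with disjoint supports, so $\mathcal I$ is an isometry. For the same reason, the projection $\mathcal{Q}$ onto the paths with distinct $j_i$ satisfies
\begin{equation}
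\Vert (1-\mathcal{Q})\mathcal{I}\Vert ^{2}\leq (L+1)^{2}/\min N_{jp}=O(\ep ^{5}).
\label{e1}
\end{equation}

Let $c_{\alpha }(t)$ extend a path of length at most $L$ that ends at $j$ by the step $(\alpha,k)$, with amplitude $\sqrt{S_{jk}}e^{i(E_{k}-E_{j})t}$. Let $c_{\alpha }'(t)$ do the same with amplitude $(\delta /N_{jp})^{1/2}\phi _{t}(p\delta )$, where $E_{k}-E_{j}\in I_{p}$. On words of at most $L$ letters, the discretized $\ell_\alpha$ satisfy $c_{\alpha }'\mathcal{I}=\mathcal{I}\ell _{\alpha }$ and $c_{\alpha }'^{\ast }\mathcal{I}=\mathcal{I}\ell _{\alpha }^{\ast }$. By (\ref{res}),
\[
N_{jp}S_{jk}/\delta =(s(p\delta )+O(\delta ))(1+o(\ep ^{2})).
\]
The norm of $c_\alpha-c'_\alpha$ is the largest, over $j$, of the $\ell^2$ distances between the two families of amplitudes. Therefore
\begin{equation}
\Vert c_{\alpha }(t)-c_{\alpha }'(t)\Vert =O(\delta ^{1/2}+\delta t)+o(\ep ^{2})=o(\ep ^{2}).
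\label{e2}
\end{equation}

\textit{From paths to random vectors.} For a path with distinct $j_i$, put
\[
\mathcal{J}\mathfrak p=\eta _{\mathfrak p}\,e_{j_{r}}\in L^2(\mathbf P;\mathbb C^N),\qquad \eta _{\mathfrak p}=\prod_{i=1}^r\eta _{j_{i}j_{i-1}}^{\alpha _{i}} .
\]
View $\eta^\alpha_{kj}$ as a directed edge $j\to k$ with label $\alpha$. Wick products corresponding to different sets of labeled directed edges are orthonormal, so $\mathcal J$ is an isometry.

The vector $W_{\alpha }(t)\mathcal{J}\mathfrak p$ is a sum over the new level $k$. The terms with $k$ outside $\mathfrak p$ give $\mathcal{JQ}c_{\alpha }(t)\mathfrak p$. If $k$ belongs to $\mathfrak p$, then $\eta _{kj_{r}}^{\alpha }\eta _{\mathfrak p}$ is its Wick product plus a contraction. The contraction is present only for $(\alpha ,k)=(\alpha _{r},j_{r-1})$, and it gives $\mathcal{J}c_{\alpha }(t)^{\ast }\mathfrak p$.

The remaining vectors ${:}\eta _{kj_{r}}^{\alpha }\eta _{\mathfrak p}{:}\,e_{k}$ are orthonormal as $(\mathfrak p,k)$ varies. Indeed, their edges form a graph with exactly one directed cycle, and $\mathfrak p$ is recovered by deleting the edge of this cycle that enters $k$. These terms thus define an operator of norm at most $((L+1)\max S_{jk})^{1/2}=O(\ep ^{6})$, the maximum being over the window in (C). Together with (\ref{e1}) and (\ref{e2}), this gives
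\begin{equation}
W_{\alpha }(t)\,\mathcal{JQI}=\mathcal{JQI}\,(\ell _{\alpha }(t)+\ell _{\alpha }(t)^{\ast })+o(\ep ^{2})
\end{equation}
in operator norm, on words of at most $L$ letters.

\textit{Conclusion.} By Duhamel's formula, the true solution is $\mathcal{JQI}\,\Xi _{t}+o(1)$ in mean square. In view of (\ref{e1}), $\mathbf{E}\la\Psi ^{a},\Psi ^{b}\ra$ differs from the limiting value by $o(1)$.

The same approximation holds if we set to zero all entries of the $W_\alpha$ that involve a level outside the window. We may therefore assume that $S_{jk}=O(\ep^{14})$ for all $j,k$. Then $\la\Psi ^{a},\Psi ^{b}\ra$ is a Lipschitz function of the $\eta^\alpha_{kj}$ with constant $O(\ep ^{-2}\ep ^{7})$. By the Gaussian Poincar\'e inequality its variance is $O(\ep^{10})$.
\end{proof}

From now on we work in the limiting model and write $\cU$ for its propagator. Let
\[
G(t,t')=\la\Omega ,\cU(t,t')\Omega \ra ,
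\]
which is a contraction on $\mathcal H_S$. Let $\Psi _{t}$ be the solution with bounded operators on $\mathcal H_S$ inserted at finitely many times. Define $G^{b}(t,t')$ as $G(t,t')$, with the insertions between $t'$ and $t$ included. Then
\begin{equation}
\Psi _{t}=G^{b}(t,0)\Psi _{0}\otimes \Omega -i\sum_{\alpha }\int_{0}^{t}G^{b}(t,t')\Sigma _{\alpha }\ell _{\alpha }(t')\Psi _{t'}dt' .
\label{rep}
\end{equation}
To see this, expand $\Psi_t$ in its norm convergent Dyson series. By (\ref{ll}), in a nonzero term each $\ell^*$ cancels the latest uncanceled $\ell$ and leaves a scalar. The terms in which all the $\ell$ are canceled give the first summand. In any other term, let $t'$ be the time of the last uncanceled $\ell$. The later factors cancel among themselves and sum to $G^b(t,t')$. The earlier factors are unrestricted and sum to $\Psi_{t'}$.

Suppose that there are no insertions after time $t_{0}=\tau _{0}\ep ^{-2}$. Since $C$ is a Schwartz function, (\ref{ll}) and (\ref{rep}) give, for $t,t'\geq t_{0}$,
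\begin{equation}
\ell _{\alpha }(t')^{\ast }\Psi _{t}=-i\int_{0}^{t-t_{0}}C(t'-t+\theta )G(t,t-\theta )\Sigma _{\alpha }\Psi _{t-\theta }\,d\theta +O((1+t'-t_{0})^{-2}).
\label{out}
\end{equation}
We call a family of solutions on $t\ge t_0$ \textit{outgoing} if it is bounded and satisfies (\ref{out}), both uniformly in $\ep$. Linear combinations of outgoing families are outgoing.

\section{Equilibrium of the Fast Variables}

In this section $x$ is fixed and is omitted from the notation. Let $\mathsf H_{0}$ be multiplication by $\omega _{1}+\dots +\omega _{k}$ on $\mathcal{F}$, and let
\[
\mathsf H=\mathsf H_{0}+K+\sum_{l=1}^{m}\sigma _{l}\otimes (\ell _{l}(0)+\ell _{l}(0)^{\ast })
\]
act on $\mathbb{C}^{n}\otimes \mathcal{F}$. Formula (\ref{rep}) for this Hamiltonian shows that $\la\Omega ,e^{-ir\mathsf H}\Omega \ra$ solves the Volterra equation (\ref{Dy}). Hence
\begin{equation}
g(r)=\la\Omega ,e^{-ir\mathsf H}\Omega \ra=\int e^{-iur}\gamma (du),
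\label{spec}
\end{equation}
where $\gamma$ is a positive matrix measure of total mass $\mathbf 1$.

Since $s$ has compact support, $\ell_l(t)$ and $\ell_l(t)^*$ extend to entire operator functions of $t$. The Dyson series of $e^{-ir\mathsf H}\Omega $ is therefore entire in $r$, $K$ and the $\sigma_l$. It follows that $\gamma$ has all exponential moments, that (\ref{spec}) holds for complex $r$, and that $g(-i\beta)>0$.

For real $r$, Duhamel's formula bounds the derivatives of $e^{-ir\mathsf H}$ with respect to $K$ and the $\sigma_l$ by powers of $|r|$. The derivatives of $g(r)$ and of $g(-r-i\beta )=\la e^{-ir\mathsf H}\Omega ,e^{-\beta \mathsf H}\Omega \ra$ thus grow at most polynomially. So $F$ and $D_l$ are smooth functions of the hermitian matrices $K,\sigma_1,\dots,\sigma_m$. With (A), this gives the regularity stated in Section 3.

The following uniqueness statement takes the place of a weak coupling assumption. Equation (\ref{KB}) is a stationary equation of Kadanoff--Baym type \cite{KaB}.

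\begin{lemma}\label{L:uniq}
Assume (B). Let $\rho (r)=\int e^{iur}\mu (du)$, where $\mu $ is a positive matrix measure with $\Tr\mu (\mathbb{R})=1$. Suppose that for all real $r$
\begin{equation}
\rho '(r)=iK\rho (r)+\int_{0}^{\infty }\Big[C(\theta )\Phi (g(\theta ))\rho (r+\theta )-C(r-\theta )\Phi (\rho (r-\theta ))g(\theta )^{\ast }\Big]d\theta .
\label{KB}
\end{equation}
Then $\rho (r)=Z^{-1}g(-r-i\beta )$.
\end{lemma}

\begin{proof}
For $\Im \zeta >0$ put
\[
f(\zeta )=\int \frac{\gamma (du)}{u-\zeta }=i\int_{0}^{\infty }e^{i\zeta r}g(r)dr,\qquad
\Lambda (\zeta )=i\int_{0}^{\infty }e^{i\zeta r}C(r)\Phi (g(r))dr .
\]
By (\ref{Dy}), $f=(K-\zeta -\Lambda )^{-1}$. The function $\Lambda$ is bounded and continuous up to the real axis, where $\Im \Lambda =\pi \Phi (s\ast \gamma )$.

Let $\mathcal{Z}$ be the closed set of real $u$ at which $K-u-\Lambda (u)$ is singular. It contains no interval. Otherwise the determinant, which is analytic in the upper half-plane, would vanish identically by the reflection principle. Outside $\mathcal Z$, the measure $\gamma$ has the continuous density
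\begin{equation}
\gamma =\pi ^{-1}\Im f=f\,\Phi (s\ast \gamma )f^{\ast }=f^{\ast }\Phi (s\ast \gamma )f .
\label{gam}
\end{equation}

\textit{Positivity.} Write $\check{s}(\omega )=s(-\omega )$. Let $\nu \neq 0$ be a locally finite positive matrix measure whose density outside $\mathcal Z$ is $f\Phi (\tilde{s}\ast \nu )f^{\ast }$, where $\tilde s$ is $s$ or $\check s$. We claim that $\nu (I)$ is positive definite for every bounded open interval $I$.

Choose $\omega_1>0$ so that $s>0$ on $[-\omega _{1},\omega _{1}]$, and let $\mathcal R(I)$ be the range of $\nu (I)$. If $I\cup I'$ has diameter at most $\omega_1$, then $\tilde{s}\ast \nu \geq c\,\nu (I)$ on $I'$ with $c>0$. Hence $\mathcal R(I')$ contains $f(u)\sigma _{l}\mathcal R(I)$ for all $u\in I'\setminus \mathcal{Z}$. For $y\perp \mathcal R(I')$ and $y'\in\sigma_l\mathcal R(I)$, the function $\la y,f(\zeta )y'\ra$ thus vanishes on a real interval, and so it vanishes identically. Since $f(\zeta )=-\zeta ^{-1}-K\zeta ^{-2}+O(\zeta ^{-3})$ as $\zeta\to i\infty$, we obtain
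\[
\mathcal R(I')\supset \sigma _{l}\mathcal R(I)+K\sigma _{l}\mathcal R(I).
\]
Taking $I'=I$ shows that $\mathcal R(I)$ is invariant under the $\sigma _{l}$. Since $\sum \sigma _{l}^{2}$ is invertible, the spaces $\sigma _{l}\mathcal R(I)$ span $\mathcal R(I)$. Therefore $\mathcal R(I)$ is also invariant under $K$, and $\mathcal R(I')\supset \mathcal R(I)$. The claim follows from (B) and $\nu\ne0$.

Apply the claim to $\gamma$. It shows that $A(u):=\Phi (s\ast \gamma )(u)$ is positive definite for all $u$. Thus $\mathcal{Z}$ is empty, $f$ is bounded and continuous in the closed half-plane, and $\gamma (u)>0$ everywhere.

\textit{A fixed point equation.} We have $C(r)\rho (r)=\int e^{iur}(\check{s}\ast \mu )(u)du$. Insert $e^{-\eta \theta }$ in the last term of (\ref{KB}) and let $\eta \downarrow 0$. The Fourier transform of (\ref{KB}) is then
\[
(K-u-\Lambda (u))\,\mu (du)=\Phi (\check{s}\ast \mu )(u)f(u)^{\ast }du .
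\]
Hence $\mu $ has a continuous density, which is a fixed point of the positive map
\[
\mathcal{T}\nu =f\,\Phi (\check{s}\ast \nu )f^{\ast }.
\]
By (\ref{gam}) and the relation $s(\omega )=e^{\beta \omega }s(-\omega )$, the function $e^{-\beta u}\gamma (u)$ is another fixed point. The last expression in (\ref{gam}) shows that $\mathcal T$ preserves $\int \Tr(A\nu )du$ for $\nu\ge0$.

\textit{Uniqueness.} Choose $c$ so that $\nu =\mu -ce^{-\beta u}\gamma $ satisfies $\int \Tr(A\nu )du=0$. This is possible because $A$ is bounded. Let
\[
\nu _{\pm }=A^{-1/2}(A^{1/2}\nu A^{1/2})_{\pm }A^{-1/2}.
\]
Then $\nu =\mathcal{T}\nu _{+}-\mathcal{T}\nu _{-}$ and $\int \Tr(A\,\mathcal{T}\nu _{\pm })=\int \Tr(A\nu _{\pm })<\infty$. Among the representations of a hermitian matrix as a difference of positive semidefinite matrices, only the one by its positive and negative parts has minimal traces. Hence $\mathcal{T}\nu _{\pm }=\nu _{\pm }$.

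If $\nu \neq 0$, both $\nu_+$ and $\nu_-$ are nonzero. By the claim and the fixed point equation, both are then positive definite at every $u$. This is impossible, since $\nu_+A\nu_-=0$. So $\nu=0$, and the normalization of $\mu$ gives $c=Z^{-1}$.
\end{proof}

We next prove the two identities that will give Einstein's relation and the mean force. For hermitian matrices $p,p'$ let
\[
\Gamma _{p,p'}(r)=Z^{-1}C(r)\,\Tr\big(p\,g(r)\,p'\,g(-r-i\beta )\big),
\]
and write $\Gamma_l=\Gamma_{\sigma_l,\sigma_l}$. By (\ref{D}) and (\ref{spec}),
\[
D_{l}=\frac12\int\Gamma_l(r)dr=\frac{\pi }{Z}\iint w(u-u')e^{-\beta (u+u')/2}\,\Tr\big(\sigma _{l}\gamma (u')\sigma _{l}\gamma (u)\big)du\,du' .
\]
Since $\gamma(u)>0$, this is positive if $\sigma _{l}\neq 0$.

\begin{lemma}\label{L:FD}
We have
\begin{equation}
\Re \int_{0}^{\infty }\Gamma _{l}(r)dr=D_{l},\qquad 2\Re \int_{0}^{\infty }ir\,\Gamma _{l}(r)dr=\beta D_{l},
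\label{ein}
\end{equation}
and, with the gradients taken in $x$,
\begin{equation}
Z^{-1}\Tr\big(\nabla K\,g(-i\beta )\big)+2\sum_{l}\Im \int_{0}^{\infty }\Gamma _{\nabla \sigma _{l},\sigma _{l}}(r)dr=\nabla F .
\label{mf}
\end{equation}
\end{lemma}

\begin{proof}
The function $\Gamma _{p,p'}$ is entire and decays rapidly in the strip $-\beta \leq \Im r\leq 0$. Since $C(r-i\beta )=C(-r)$, we have for real $r$
\begin{equation}
\Gamma _{p,p'}(r-i\beta )=\Gamma _{p',p}(-r)=\overline{\Gamma _{p,p'}(r)} .
\label{kms}
\end{equation}
This gives the first identity in (\ref{ein}). Shifting the contour yields
\[
\int r\,\Gamma _{l}(r)dr=\int (r-i\beta )\Gamma _{l}(-r)dr ,
\]
so that $\int ir\,\Gamma _{l}(r)dr=\beta D_{l}$. This is the second identity. Cauchy's theorem in the right half of the strip, together with (\ref{kms}), gives
\begin{equation}
2\Im \int_{0}^{\infty }\Gamma _{p,p'}(r)dr=-\int_{0}^{\beta }\Gamma _{p,p'}(-i\theta )d\theta .
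\label{half}
\end{equation}

The Dyson series represents $g(-i\theta )$ as a sum of integrals over configurations of points in $[0,\theta ]$. Each point either carries the matrix $-K$ or is an end of a chord, and the chords do not cross. A chord of length $\theta'$ has the weight $C(-i\theta ')>0$ and carries the same matrix $\sigma _{l}$ at both ends. The matrices are multiplied in the order of the points.

Now take $\theta=\beta$ and the trace. Since $C(-i\theta ')=C(-i(\beta -\theta '))$, the weights are invariant under rotations of the circle of length $\beta$. Differentiation in $x$ marks one point. Rotating it to the origin produces a factor $\beta$. If the marked point is an end of a chord, this chord separates two arcs whose configurations are summed independently. Therefore
\[
\nabla Z=-\beta\, \Tr\big(\nabla K\,g(-i\beta )\big)+\beta Z\sum_{l}\int_{0}^{\beta }\Gamma _{\nabla \sigma _{l},\sigma _{l}}(-i\theta )d\theta .
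\]
This and (\ref{half}) prove (\ref{mf}).
\end{proof}

If $n=1$ and $K=0$, the same expansion shows that $Z$ is a power series in $\sum_{l}\sigma _{l}^{2}$ with positive coefficients. This proves Result II(iii), whose first assertion is immediate from (\ref{Dy}).

\section{Langevin Equation}

We say that a uniformly bounded family $Y=Y_\ep$ of operators on $\mathcal H_S$ \textit{has the symbol} $y$, a bounded continuous matrix function, if
\[
\Vert Y\Op(a)-\Op(ya)\Vert +\Vert \Op(a)Y-\Op(ya)\Vert \rightarrow 0
\]
for every continuous scalar $a$ of compact support. This property is preserved under products, adjoints, and dominated sums and integrals.

Put $Y_{\xi }=e^{-i\xi \cdot X}Ye^{i\xi \cdot X}$. This conjugation shifts $v$ by $\ep \xi $, so $Y_{\xi }$ has the same symbol as $Y$. By (\ref{V}),
\begin{equation}
\widehat\Phi (Y):=\sum_{\alpha }\Sigma _{\alpha }Y\Sigma _{\alpha }=\frac{1}{2}\sum_{l}\sigma _{l}(Y_{\xi _{l}}+Y_{-\xi _{l}})\sigma _{l}.
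\label{Phi}
\end{equation}
Let $\cU_{0}$ be the propagator of the scalar Hamiltonian $H_S-K$. In the Appendix we show that $\Op(b)$ and multiplication by $b(x)$ have the symbol $b$. We also show that $\cU_{0}(t-r_1,t-r_2)$ has the symbol $e^{-i(r_2-r_1)h}$, for fixed $\tau,r_1,r_2$. In particular, $\widehat\Phi (Y)$ has the symbol $\Phi _{x}(y)$.

Each term of the Dyson series of $G$ is built from $\cU_0$, $K$ and nested applications of $\widehat\Phi$. Comparing it with the series of $g_x$, we find that for $r_1\le r_2$
\begin{equation}
G(t-r_1,t-r_2)\ \text{ has the symbol }\ e^{-i(r_2-r_1)h}g_{x}(r_2-r_1).
\label{Gs}
\end{equation}
We need one estimate beyond the leading order, which is also proved in the Appendix. Let $\varphi ^{W}$ be the Weyl quantization of $\varphi \in C_{c}^{\infty }(\mathbb{R}^{2d})$. For $G=G(t,t-r)$ and $0\leq r\leq t\leq T\ep ^{-2}$,
\begin{equation}
\varphi ^{W}(G_{\xi }-G)=-i\ep r\,\varphi ^{W}(\xi \cdot v)\,G+O(\ep ^{2}(1+r)^{3}).
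\label{kick}
\end{equation}

\begin{proposition}\label{P}
Let $\Psi _{t}$, $t\geq t_{0}$, be an outgoing family, and let $Q_{\Psi _{t_{0}}}$ converge weakly to a finite measure $P_{\tau _{0}}$. Then for each $\tau \geq \tau _{0}$, $Q_{\Psi _{t}}$ converges weakly to the measure $P_{\tau }$ obtained by evolving $P_{\tau _{0}}$ with (\ref{Lan}).
\end{proposition}

\begin{proof}
We follow the compactness scheme of stochastic averaging \cite{Ku}, with a two-time correlation function in place of the occupation measure of the fast variable. Fix $T>\tau_0$. It suffices to show that every sequence $\ep\to0$ has a subsequence along which the assertion holds on $[\tau_0,T]$.

\textit{Step 1. The slow variables.} Let $\varphi \in C_{c}^{\infty }$ be real. The contribution of $V$ to the $t$-derivative of $\la\Psi _{t},\varphi ^{W}\Psi _{t}\ra$ is
\[
2\Re \sum_{\alpha }\la\Psi _{t},i[\Sigma _{\alpha },\varphi ^{W}]\ell _{\alpha }(t)^{\ast }\Psi _{t}\ra .
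\]
We use (\ref{out}) and the bound $[\Sigma _{\alpha },\varphi ^{W}]=O(\ep )$, and we treat $H_S$ by (\ref{weyl}). This gives
\begin{align}
\frac{d}{d\tau }\la\Psi _{t},\varphi ^{W}\Psi _{t}\ra={}&\la\Psi _{t},\Op\big(v\cdot \nabla _{x}\varphi -\nabla (U+K)\cdot \nabla _{v}\varphi \big)\Psi _{t}\ra \notag\\
&+2\Re \int_{0}^{t-t_{0}}C(r)\la\Psi _{t},\Theta (t,r)\Psi _{t-r}\ra dr \label{slow}\\
&+O\big(\ep ^{2}+\ep ^{-1}(1+t-t_{0})^{-2}\big),\notag
\end{align}
where
\[
\Theta (t,r)=\ep ^{-2}\big(\widehat\Phi (\varphi ^{W}G)-\varphi ^{W}\widehat\Phi (G)\big),\qquad G=G(t,t-r).
\]
The integral of the error term over $\tau $ is $O(\ep )$.

Write $\partial _{l}=\xi _{l}\cdot \nabla _{v}$. The operator $(\varphi ^{W})_{\xi }$ is the Weyl quantization of $\varphi (x,v+\ep \xi )$. Hence (\ref{Phi}), Taylor's formula and (\ref{weyl}) yield
\[
\Theta =\sum_{l}\Big[\sigma _{l}(\partial _{l}\varphi )^{W}\frac{G_{\xi _{l}}-G_{-\xi _{l}}}{2\ep }
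+\Big(\frac{\sigma _{l}}{2}\partial _{l}^{2}\varphi +i\nabla \sigma _{l}\cdot \nabla _{v}\varphi \Big)^{W}\frac{G_{\xi _{l}}+G_{-\xi _{l}}}{2}\Big]\sigma _{l}+O(\ep ).
\]
By (\ref{kick}), $\Vert \Theta (t,r)\Vert =O((1+r)^{3})$. By (\ref{kick}) and (\ref{Gs}), for fixed $\tau$ and $r$ we have $\Theta =\Op(e^{-irh}\vartheta (r))+o(1)$, where
\begin{equation}
\vartheta (r)=\sum_{l}\Big[\Big(\frac{1}{2}\partial _{l}^{2}\varphi -ir(\xi _{l}\cdot v)\partial _{l}\varphi \Big)\sigma _{l}+i\nabla _{v}\varphi \cdot \nabla \sigma _{l}\Big]g_{x}(r)\sigma _{l}.
\label{theta}
\end{equation}
In particular, $\la\Psi _{t},\varphi ^{W}\Psi _{t}\ra$ is uniformly Lipschitz in $\tau$ up to an error $O(\ep)$. Along a subsequence, $Q_{\Psi _{t}}$ therefore converges vaguely for every $\tau\in[\tau_0,T]$. The limits $P_{\tau }$ form a vaguely continuous family of measures of bounded mass.

\textit{Step 2. Local equilibrium.} For real $r$ let $\Xi _{t}(r)=\cU_{0}(t,t-r)\Psi _{t-r}$. Then
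\begin{equation}
\partial _{r}\Xi _{t}(r)=i\,\cU_{0}(t,t-r)(K+V(t-r))\Psi _{t-r}
\label{dXi}
\end{equation}
is uniformly bounded. Passing to a further subsequence, we may assume that
\[
M(a;r)=\lim \int \la\Psi _{t},\Op(a_{\tau })\Xi _{t}(r)\ra d\tau
\]
exists and is continuous in $r$, for every continuous matrix function $a_\tau(z)$ of compact support in $(\tau _{0},T)\times \mathbb{R}^{2d}$.

Conjugation by $\cU_{0}(t,t-r_{1})$ changes $\Op(a_{\tau })$ by $o(1)$, and so does a shift of $\tau$ by $\ep ^{2}r_{1}$. Hence
\[
\int \la\Xi _{t}(r_{1}),\Op(a_{\tau })\Xi _{t}(r_{2})\ra d\tau \rightarrow M(a;r_{2}-r_{1}).
\]
Thus $M(a;\cdot )$ is positive definite if $a\geq 0$. By Bochner's theorem, $M(a;r)=\int e^{iur}\,\Tr(a\,d\mathfrak M)$ for a positive matrix measure $\mathfrak M$ in the variables $(\tau,z,u)$. Setting $r=0$ shows that the $(\tau,z)$-marginal of its trace is $P_{\tau }(dz)d\tau $. Disintegrate $\mathfrak M$ with respect to this marginal, and let $\rho _{\tau ,z}(r)$ be the Fourier transform of the conditional measure, which has total trace one. We obtain
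\begin{equation}
\int \la\Psi _{t-r_{1}},\Op(e^{-i(r_2-r_1)h}a_{\tau })\Psi _{t-r_{2}}\ra d\tau \rightarrow
\iint \Tr\big(a\,\rho _{\tau ,z}(r_{2}-r_{1})\big)P_{\tau }(dz)d\tau .
\label{two}
\end{equation}

Now put $Y=\Op(a_{\tau })\cU_{0}(t,t-r)$ and use (\ref{dXi}). Move the operators $\ell _{\alpha }(t-r)$ to the left side of the scalar product, and apply (\ref{out}) on both sides. On the support of $a$ we have $t-t_0\to\infty$, so
\begin{align*}
\partial _{r}\la\Psi _{t},&\Op(a_{\tau })\Xi _{t}(r)\ra=i\la\Psi _{t},YK\Psi _{t-r}\ra\\
&+\int_{0}^{t-r-t_0}C(\theta )\la\Psi _{t},Y\widehat\Phi (G(t-r,t-r-\theta ))\Psi _{t-r-\theta }\ra d\theta \\
&-\int_{0}^{t-t_0}C(r-\theta )\la\Psi _{t-\theta },\widehat\Phi (G(t,t-\theta )^{\ast }Y)\Psi _{t-r}\ra d\theta +o(1).
\end{align*}
By (\ref{Gs}), the three operators on the right are, up to $o(1)$, the quantizations of
\[
e^{-irh}aK,\qquad e^{-i(r+\theta )h}a\,\Phi _{x}(g_{x}(\theta )),\qquad e^{-i(r-\theta )h}\Phi _{x}(g_{x}(\theta )^{\ast }a).
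\]
Integrate over $\tau$ and over an interval of $r$. We can pass to the limit by (\ref{two}) and dominated convergence, because $C$ is integrable and $\Vert G\Vert \leq 1$. Since $a$ is arbitrary, $\rho _{\tau ,z}$ satisfies (\ref{KB}) for almost every $(\tau ,z)$. Lemma \ref{L:uniq} gives
\begin{equation}
\rho _{\tau ,z}(r)=Z(x)^{-1}g_{x}(-r-i\beta ).
\label{loc}
\end{equation}
The integrands in (\ref{two}) are bounded. Thus (\ref{two}) also holds for $a$ independent of $\tau$, with the integrals taken over any subinterval of $(\tau_0,T)$.

\textit{Step 3. Identification of the limit.} Integrate (\ref{slow}) over $\tau$ and apply (\ref{two}) and (\ref{loc}). In the first line, $\nabla K$ is replaced by $Z^{-1}\Tr(\nabla K\,g_x(-i\beta))$. By (\ref{theta}), the second line gives the integral against $P_\tau(dz)d\tau$ of
\[
2\Re \sum_{l}\int_{0}^{\infty }\Big[\Big(\frac{1}{2}\partial _{l}^{2}\varphi -ir(\xi _{l}\cdot v)\partial _{l}\varphi \Big)\Gamma _{l}(r)+i\nabla _{v}\varphi \cdot \Gamma _{\nabla \sigma _{l},\sigma _{l}}(r)\Big]dr .
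\]
Lemma \ref{L:FD} now yields
\begin{equation}
\int \varphi \,dP_{\tau }-\int \varphi \,dP_{\tau _{0}}=\int_{\tau _{0}}^{\tau }d\tau '\int \mathcal{L}_{\tau '}\varphi \,dP_{\tau '},
\label{FP}
\end{equation}
where
\[
\mathcal{L}_{\tau }=v\cdot \nabla _{x}-\nabla (U+F)\cdot \nabla _{v}+\sum_{l}D_{l}\big(\partial _{l}^{2}-\beta (\xi _{l}\cdot v)\partial _{l}\big).
\]
This is the generator of (\ref{Lan}).

Take $\varphi (z)=\chi (z/k)$, where $\chi=1$ near the origin. As $k\to\infty$, $\mathcal L_\tau\varphi$ stays bounded and tends to zero pointwise. Hence the mass of $P_\tau$ is constant. So is $\Vert \Psi _{t}\Vert $, and therefore the vague convergence and continuity of Step 1 are weak.

Finally we use the superposition principle \cite[Theorem 1.1]{BRS}. For continuous coefficients, with bounded diffusion and a drift of at most linear growth, it states that a weakly continuous probability solution of (\ref{FP}) consists of the marginals of a solution of the martingale problem. Since (\ref{L:FD}) has given us the generator of (\ref{Lan}), and (\ref{Lan}) has a unique solution, this identifies $P_\tau$.
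\end{proof}

\textit{Proof of Result I.} By Lemma \ref{L:comp} it suffices to consider the limiting model. For two vectors, define the complex measure $Q_{\Psi',\Psi}$ by $\int \varphi \,dQ_{\Psi ',\Psi }=\la\Psi ',\Op(\varphi )\Psi \ra$. We follow the two vectors in (\ref{hist}) through the successive evolutions and insertions. We show by induction that their Husimi measures are tight and that their mixed measure converges weakly to its classical value. Initially this holds by (D).

Between two insertions, both vectors are outgoing. Along a subsequence, the Husimi measures of the four vectors $\Psi +i^{k}\Psi '$ converge weakly at the initial time. Proposition \ref{P} and polarization show that tightness is preserved, and that the limit of $Q_{\Psi ',\Psi }$ evolves according to (\ref{Lan}).

At an insertion, let $Y$ have the scalar symbol $b$. Let $0\leq \chi \leq 1$ be continuous, of compact support, and equal to one on a large ball. Then
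\[
\Vert Y\Psi -\Op(b\chi )\Psi \Vert \leq \Vert Y\Vert \Big(\int (1-\chi )dQ_{\Psi }\Big)^{1/2}+o(1).
\]
Hence the insertions at time $t_i$ preserve tightness and multiply the limiting mixed measure by $\overline{a_{i}}b_{i}$. After the last insertion, the total mass of this measure is $\mathsf{M}\prod_i\overline{a_{i}}b_{i}(z_{\tau _{i}})$. \qed

\medskip
\textit{Proof of Result II.} Part (i) follows from Lemma \ref{L:comp} and from (\ref{two}), (\ref{loc}) with $r_{1}=r_{2}=0$. Part (iii) was proved in Section 5.

For (ii), note that the probability density proportional to $e^{-\beta (h+F)}$ is a stationary solution of (\ref{FP}), and is therefore invariant. The matrix $D(x)$ is positive definite, so the diffusion satisfies H\"ormander's condition and is controllable in any positive time. It is thus strong Feller and irreducible. For such a process, the theorems of Khasminskii and Doob \cite[Chapter 4]{DZ} give convergence to the invariant law from every initial law. It remains to use $e^{-\beta F}=Z$ in (\ref{int}). \qed

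\medskip
\textit{Proof of Result III.} We return to the finite reservoir and the Schr\"odinger picture. For small $\ep$,
\[
e^{i\theta H(t)}\cU(t,0)e^{-i\theta H(0)}=\cU(t-\theta ,-\theta ).
\]
This is the propagator over $[0,t]$ with the potential
\[
U(x,\tau -\ep ^{2}\theta )=U(x,\tau )-\ep ^{2}\theta \,\partial _{\tau }U(x,\tau )+O(\ep ^{4}).
\]
The last term changes the propagator by $O(\ep^2)$. Expand in the second term. Up to $O(\ep^2)$, the scalar product in (\ref{work}) equals
\[
\sum_{q\geq 0}(i\theta )^{q}\int_{0<\tau _{1}<\dots <\tau _{q}<T}\la\Psi ^{a},\Psi ^{b}\ra\,d\tau _{1}\cdots d\tau _{q},
\]
where $a_{i}=1$ and $b_{i}$ is multiplication by $\partial _{\tau }U(x,\tau _{i})$. The $q$th term is bounded by $(|\theta |T\Vert \partial _{\tau }U\Vert _{\infty })^{q}/q!$. Result I and dominated convergence give (\ref{work}). \qed

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
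\setcounter{equation}{0}

(i) \textit{Symbols.} We use the following standard facts of the Weyl calculus \cite{Zw}. Let $\varphi \in C_{c}^{\infty }$ be scalar, and let $b$ be smooth with bounded derivatives of order at least two. Then, in operator norm,
\begin{equation}
\begin{gathered}
\varphi ^{W}=\Op(\varphi )+O(\ep ^{2}),\qquad b^{W}\varphi ^{W}=(b\varphi )^{W}+O(\ep ^{2}),\\
[b^{W},\varphi ^{W}]=i\ep ^{2}(\nabla _{x}b\cdot \nabla _{v}\varphi -\nabla _{v}b\cdot \nabla _{x}\varphi )^{W}+O(\ep ^{4}).
\end{gathered}
\label{weyl}
\end{equation}
In the definition of a symbol it suffices to test with such $\varphi$.

Let $b(x)$ be bounded and continuous. Choose $\chi (x)\in C_{c}^{\infty }$ with $\chi \varphi =\varphi $, and approximate $b\chi$ uniformly by smooth functions of compact support. Then (\ref{weyl}) shows that multiplication by $b$ has the symbol $b$.

Next, $\Op(b)=\mathcal{B}^{\ast }b\mathcal{B}$, where $\mathcal{B}$ is the isometric coherent state transform. The kernel of $\mathcal{BB}^{\ast }$ has modulus $(2\pi \ep ^{2})^{-d}e^{-|z-z'|^{2}/4\ep ^{2}}$. By Schur's test, $\Vert [\mathcal{BB}^{\ast },\varphi ]\Vert \rightarrow 0$. Hence $\Op(b)$ has the symbol $b$.

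Finally, fix $\tau$ and take $h=h(\cdot,\tau)$. By (\ref{weyl}) and the continuity of $U$ in $\tau$, the $r$-derivative of
\[
\cU_{0}(t-r_1,t-r)\,\big(e^{-i(r_2-r)h}\varphi \big)^{W}
\]
is $o(1)$, uniformly for bounded $r$. Compare the values at $r=r_1$ and $r=r_2$, and do the same for the adjoint. This shows that $\cU_{0}(t-r_1,t-r_2)$ has the symbol $e^{-i(r_2-r_1)h}$.

\medskip
(ii) \textit{Proof of (\ref{kick}).} Under (A), $\cU_0$ preserves the spaces of functions whose moments in $x$ and $v$ are finite up to a given order \cite{Fu}. The operators $K+V(t)$ are bounded on these spaces, so $\cU$ preserves them too. This justifies the differentiations below.

Let $\Vert \psi \Vert _{1}=\Vert \psi \Vert +\Vert x\psi \Vert +\Vert v\psi \Vert $. For the Hamiltonian (\ref{Hlim}),
\[
i[H_S+V,x]=\ep ^{2}v,\qquad i[H_S+V,v]=-\ep ^{2}\nabla U+O(\ep ),
\]
and $\nabla U$ grows at most linearly. Gronwall's inequality gives, for $0\le t'\le t\le T\ep^{-2}$,
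\begin{equation}
\Vert v\,\cU(t',t)\psi -\cU(t',t)\,v\psi \Vert =O\big(\ep (t-t')\Vert \psi \Vert _{1}\big).
\label{gron}
\end{equation}
Conjugation by $e^{i\xi \cdot X}$ adds $\ep Y$ to the Hamiltonian, where $Y=\xi \cdot v+\ep \xi ^{2}/2$. For $t-r\leq t''\leq t$, Duhamel's formula reads
\begin{equation}
\cU_{\xi }(t-r,t'')\,\cU(t'',t)\psi -\cU(t-r,t)\psi =i\ep \int_{t-r}^{t''}\cU_{\xi }(t-r,t')\,Y\,\cU(t',t)\psi \,dt' .
\label{duh}
\end{equation}
By (\ref{gron}), both sides are $O(\ep (1+r)^{2}\Vert \psi \Vert _{1})$.

Now take $t''=t$ in (\ref{duh}). In the integrand, use (\ref{gron}) to replace $Y\cU(t',t)\psi $ by $\cU(t',t)\psi '$, where $\psi '=(\xi \cdot v)\psi $. Then apply to $\psi'$ the bound just obtained. This yields
\[
(\cU_{\xi }-\cU)(t-r,t)\psi =i\ep r\,\cU(t-r,t)\psi '+O\big(\ep ^{2}(1+r)^{3}(\Vert \psi \Vert _{1}+\Vert \psi '\Vert _{1})\big).
\]
For $\psi =(\varphi ^{W})^{\ast }\psi _{0}$, both norms in the error are $O(\Vert \psi _{0}\Vert )$. Taking the adjoint and the vacuum expectation gives (\ref{kick}).

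\end{document}
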